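# Optimal Kernel Functions for Densities of Unknown Smoothness with Monotone Spectral Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bias correction produces kernels of every order, but the right one depends on the unknown smoothness of the density. Let $\mathcal F_\alpha$ consist of the square integrable densities on the line whose characteristic function $\phi$ makes $t^\alpha|\phi(t)|^2$ positive and nonincreasing for large $t$. For each $\alpha\ge0$ we determine the least constant $C_\alpha$ such that one fixed kernel, with its best bandwidth, has asymptotically at most $C_\alpha$ times the mean integrated square error of the best of all kernels, at every density in $\mathcal F_\alpha$. For $\alpha=0$ the constant is $c^2=1.439\ldots$, where $c\tanh c=1$, and it is attained by the kernel with Fourier transform

$$\Big(1-c\sqrt{(1-|t|^{-1/2})_+}\,\Big)_+ .$$

A similar formula holds for all $\alpha\le50$, and for these $\alpha$ cross-validation attains the constant in probability. No bandwidth selector improves the constant with an integrable kernel. The best list of $m$ kernels leaves an excess over 1 of exact order $(\log m)^{-2}$.

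*Abbreviated title.* Optimal Kernels.
*AMS 2020 subject classification.* Primary 62G07. Secondary 62G20.
*Key words and phrases.* Bias correction, flat-top kernel, higher order kernel, kernel density estimate, relative efficiency.

## 1 Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on the line. A user of the estimate

$$\hat f_h(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big) \tag{1.1}$$

tunes the bandwidth $h$ to the data, but fixes the kernel $K$ in advance. With a second order kernel the bias is of order $h^2$, however smooth $f$ may be. Fan and Hu (1992) correct this bias to any order by differentiating (1.1) in the bandwidth. They also observe that, under mild conditions, a multiple of $K^{(k-1)}(x)/x$ is a kernel of order $k$. Other families are given by Schucany and Sommers (1977), Wand and Schucany (1990) and Berlinet (1993).

These constructions leave open which kernel should be used. The classical theory of Epanechnikov (1969) and Gasser, Müller and Mammitzsch (1985) fixes the order and minimizes the leading term of the mean integrated square error (MISE). It needs a side condition on the sign of the kernel, because otherwise the leading bias constant can be made arbitrarily small (Mynbaev *et al.* (2014)). It also does not compare different orders. That comparison depends on $f$ and $n$; see Hall and Marron (1988) and Marron and Wand (1992).

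Watson and Leadbetter (1963) found the best of all kernels for given $f$ and $n$. Davis (1977) showed that the sinc kernel attains its rate for algebraically and exponentially decreasing characteristic functions. Cline (1990) compared fixed kernels with it when the tail of the characteristic function is specified. More generally, kernels whose Fourier transform is flat near the origin have good rates at every degree of smoothness; see Devroye (1992), Politis and Romano (1999) and Chacón *et al.* (2007). Rates, however, do not distinguish among the many flat-top shapes. One can instead estimate the whole transform of the kernel from the data, as in Rigollet (2006). Our concern is the ordinary estimate, in which only $h$ is tuned.

We judge a kernel by the largest asymptotic ratio of its best MISE to the Watson–Leadbetter bound. The ratio is maximized over densities that have at least a given smoothness, in the sense that $t^\alpha|\phi(t)|^2$ is eventually positive and nonincreasing. Some restriction is necessary, since over all bounded densities the ratio is infinite for every kernel. On these classes the problem can be solved exactly, with no condition on the order, sign or support of the kernel. For $\alpha=5$, the borderline for two square integrable derivatives, one explicit kernel is asymptotically within 7% of the best kernel at every density in the class.

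The results are stated and illustrated in section 2, and proved in section 3.

## 2 Main Results

A *kernel* is a real function $K\in L^2$ whose Fourier transform $\kappa$ is continuous at 0 with $\kappa(0)=1$. It is *monotone* if $\kappa$ is even and nonincreasing on $[0,\infty)$. Unless limits are shown, integrals over frequencies are taken on $(0,\infty)$, and $\|\cdot\|$ is the norm of $L^2(0,\infty)$.

Let $f\in L^2$ have characteristic function $\phi$, and put $p=|\phi|^2$ and $P=\int p=\pi\int_{-\infty}^\infty f^2$. Parseval's identity gives

$$\pi\,\mathrm{MISE}(K,h)=\int|1-\kappa(ht)|^2p(t)\,dt+\frac1n\int|\kappa(ht)|^2\{1-p(t)\}\,dt. \tag{2.1}$$

Write $M_n(K,f)=\inf_h\mathrm{MISE}(K,h)$ and $M_n^*(f)=\inf_KM_n(K,f)$. Minimizing (2.1) at each $t$ gives the formula of Watson and Leadbetter,

$$\pi nM_n^*(f)=\int\lambda_n(1-p),\qquad\lambda_n=\frac{np}{np+1-p}. \tag{2.2}$$

For $\alpha\ge0$, let $\mathcal F_\alpha$ be the class of densities $f\in L^2$ for which $t^\alpha p(t)$ is positive and nonincreasing on some half line $[t_0,\infty)$. By (2.2), $nM_n^*(f)\to\infty$ on this class. Define the *loss factor* of a kernel by

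$$\rho_\alpha(K)=\sup_{f\in\mathcal F_\alpha}\limsup_{n\to\infty}\frac{M_n(K,f)}{M_n^*(f)}. \tag{2.3}$$

The index $\alpha$ bounds the smoothness from below only, and $\alpha=2k+1$ is the borderline for $k$ square integrable derivatives. The normal, Student, logistic and stable densities belong to every $\mathcal F_\alpha$, as do finite normal mixtures with a unique narrowest component. A gamma density of shape $a>1/2$ belongs to $\mathcal F_\alpha$ for $\alpha<2a$.

Our plan is to find the least bias that any kernel of given variance can have below each frequency $r$, and then to stay within a constant factor of it for all $r$ at once. Put

$$r_\alpha(w)=\bigg[\int_0^1\Big(\frac{1-w^2}{1-w^2+w^2u^\alpha}\Big)^2du\bigg]^{-1},\qquad0\le w<1. \tag{2.4}$$

This function increases from 1 to $\infty$. Let $w_\alpha(t)$ be its inverse for $t\ge1$, and let $w_\alpha=0$ on $[0,1]$.

**Lemma 2.1.** *For every $r>0$,*

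$$\Gamma(r)\equiv\min_{\|\lambda\|\le1}\int_0^r\{1-\lambda(t)\}^2t^{-\alpha}dt=\int_0^rw_\alpha(t)^2t^{-\alpha}dt .$$

This suggests the constraint

$$\int_0^r\{1-\kappa(t)\}^2t^{-\alpha}dt\le C\,\Gamma(r)\quad\text{for all }r>0, \tag{2.5}$$

which forces $\kappa=1$ on $[0,1]$. For $C>1$, let $V(C)$ be the minimum of $\|\kappa\|^2$ over real functions satisfying (2.5).

**Theorem 1.** *Let $\alpha\ge0$. There is a unique $C_\alpha>1$ with $V(C_\alpha)=C_\alpha$. The corresponding minimizer $\kappa_\alpha$ is unique, and is the transform of a monotone kernel $K_\alpha$.*

*(a) For every $f\in\mathcal F_\alpha$ and every $n$,*

$$M_n(K_\alpha,f)\le C_\alpha\Big\{M_n^*(f)+\frac{t_0+P}{\pi n}\Big\}.$$

*(b) There is a bounded density $f^\dagger\in\mathcal F_\alpha$ such that every kernel $K$ satisfies*

$$\limsup_{n\to\infty}M_n(K,f^\dagger)/M_n^*(f^\dagger)\ge C_\alpha .$$

*Thus $\min_K\rho_\alpha(K)=\rho_\alpha(K_\alpha)=C_\alpha$. Up to scale, $K_\alpha$ is the only monotone kernel attaining the minimum.*

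**Theorem 2.** *Let $c>1$ be the unique root of*

$$2\int_0^1(1-v)\,r_\alpha(v/c)\,dv=c^2. \tag{2.6}$$

*Then $C_\alpha\le c^2$. If $0\le\alpha\le50$, then $C_\alpha=c^2$ and*

$$\kappa_\alpha(t)=\{1-c\,w_\alpha(|t|)\}_+,\qquad K_\alpha(x)=\frac1{\pi x}\int_0^1\sin\{x\,r_\alpha(v/c)\}\,dv. \tag{2.7}$$

**Remark 1.** The transform in (2.7) has compact support and a derivative in $L^{3/2}$. By the Hausdorff–Young inequality $xK_\alpha(x)\in L^3$, so this kernel is integrable. We do not claim that (2.7) is exactly optimal for $\alpha>50$.

**Example 1.** For $\alpha=0$ we have $r_0(w)=(1-w^2)^{-2}$, and the left side of (2.6) equals $c\operatorname{artanh}(1/c)$. Hence $c\tanh c=1$, and

$$\kappa_0(t)=\Big(1-c\sqrt{(1-|t|^{-1/2})_+}\Big)_+,\qquad c=1.19967\ldots$$

For $\alpha=1$ we have $r_1(w)=(1-w^2)^{-1}$, and

$$\kappa_1(t)=\Big(1-c\sqrt{(1-|t|^{-1})_+}\Big)_+,\qquad c\approx1.107 .$$

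The loss factor of any other monotone kernel can also be computed.

**Theorem 3.** *If $K$ is monotone then, with $\kappa(\infty)=0$,*

$$\rho_\alpha(K)=\sup_{\mu>0}\ \frac{\displaystyle\inf_{0<s\le\infty}\Big\{\|\kappa\|^2/s+\mu\int_0^1|1-\kappa(su)|^2u^{-\alpha}du\Big\}}{\displaystyle\int_0^1\mu(\mu+u^\alpha)^{-1}du}. \tag{2.8}$$

*Moreover, $\rho_\alpha(K)\le C$ if and only if (2.5) holds after $K$ is rescaled so that $\|\kappa\|^2=C$.*

**Example 2.** Let $K$ be the normal or the Cauchy density, and let $k$ be even. The kernel of Fan and Hu proportional to $K^{(k-1)}(x)/x$ has transform

$$\int_{|t|}^\infty u^{k-1}\kappa(u)\,du\Big/\int_0^\infty u^{k-1}\kappa(u)\,du .$$

It is monotone but not flat near 0, so its loss factor is infinite. After rescaling, these kernels tend to the sinc kernel $\sin x/(\pi x)$ as $k\to\infty$. For the sinc kernel the numerator of (2.8) is $\int_0^1\min(1,\mu u^{-\alpha})\,du$. The trapezoid $\kappa(t)=\min\{1,(2-|t|)_+\}$ has loss factor at least $4/3$ for every $\alpha$, since (2.5) requires $\kappa=1$ on $[0,1]$.

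Table 1 gives numerical values from (2.6) and (2.8). In each column, $K_\alpha$ removes more than half of the excess of the sinc kernel.

Table 1: Loss factors on $\mathcal F_\alpha$

| $\alpha$ | 0 | 1 | 3 | 5 | 9 |
|---|---|---|---|---|---|
| $K_\alpha$ | 1.439 | 1.225 | 1.106 | 1.069 | 1.041 |
| sinc | 2 | 1.542 | 1.266 | 1.175 | 1.103 |

The constant is unchanged when the bandwidth is chosen from the data. Let $\mathrm{ISE}(h)=\int_{-\infty}^\infty(\hat f_h-f)^2$, and let $\hat h$ minimize

$$\mathrm{CV}(h)=\int_{-\infty}^\infty\hat f_h^2-\frac2{n^2h}\sum_{i\ne j}K\Big(\frac{X_i-X_j}h\Big)$$

over $h\in\{1,2^{-3},3^{-3},\dots\}$. Part (a) below follows the pattern of Stone (1984). We prove it because our kernel has unbounded support and $f$ may be unbounded.

**Theorem 4.** *Let $\varepsilon>0$.*

*(a) If $\alpha\le50$, $K=K_\alpha$ and $f\in\mathcal F_\alpha$, then*

$$\Pr\{\mathrm{ISE}(\hat h)\le(C_\alpha+\varepsilon)M_n^*(f)\}\to1 .$$

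*(b) If $\alpha\ge0$, $K$ is any integrable kernel and $f=f^\dagger$, then*

$$\limsup_{n\to\infty}\Pr\{\inf_{h>0}\mathrm{ISE}(h)\ge(C_\alpha-\varepsilon)M_n^*(f)\}=1 .$$

One may also select the kernel from a list, for instance by selecting its order. Replace the numerator of (2.3) by $\min_{i\le m}M_n(L_i,f)$, and let $C_{\alpha,m}$ be the infimum of the result over all lists of kernels $L_1,\dots,L_m$. The gain from a longer list comes very slowly.

**Theorem 5.** *There are constants $a_\alpha>0$ and $A<\infty$ such that, for all $m\ge2$,*

$$a_\alpha(\log m)^{-2}\le C_{\alpha,m}-1\le A(\log m)^{-2}.$$

Finally we consider densities outside $\mathcal F_\alpha$. Let $M_n^\downarrow(f)$ be the infimum of $M_n(K,f)$ over monotone kernels. These include the kernels of Example 2 of all orders.

**Theorem 6.** *(a) There is a bounded density $f$ such that $\limsup M_n(K,f)/M_n^*(f)=\infty$ for every kernel $K$.*

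*(b) For every density $f\in L^2$ and every $n$,*

$$M_n(K_\alpha,f)\le2C_\alpha\{M_n^\downarrow(f)+P/(\pi n)\}.$$

*(c) Suppose that $f\in L^2$ and $\int_t^\infty p\sim\int_t^\infty\tilde p$ as $t\to\infty$, where $t^\alpha\tilde p(t)$ is eventually positive and nonincreasing. Then $\limsup M_n(K_\alpha,f)/M_n^\downarrow(f)\le C_\alpha$.*

**Remark 2.** Part (c) allows $p$ to oscillate. It covers the uniform density for $\alpha\le2$ and the triangular density for $\alpha\le4$. The constant in (b) is not claimed to be sharp.

## 3 Proofs

### 3.1 Proof of Lemma 2.1

For $r\le1$ both sides vanish. For $z>0$ put

$$I(z)=\int_0^1\frac{du}{(1+zu^\alpha)^2},\qquad J(z)=\int_0^1\frac{z^2u^\alpha\,du}{(1+zu^\alpha)^2}.$$

Then $r_\alpha(w)=1/I(z)$ when $w^2=z/(1+z)$. Given $r>1$, choose $z$ with $I(z)=1/r$. Define $\lambda(ru)=(1+zu^\alpha)^{-1}$ for $0<u<1$, and $\lambda=0$ beyond $r$. This function has norm one and minimizes $(1-\lambda)^2u^{-\alpha}+z\lambda^2$ at each $u<1$. It is therefore optimal, and $\Gamma(r)=r^{1-\alpha}J(z)$. Since $J'=-zI'$,

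$$\Gamma'(r)=r^{-\alpha}\{(1-\alpha)J+zI\}=r^{-\alpha}\int_0^1\frac d{du}\Big(\frac{zu}{1+zu^\alpha}\Big)du=r^{-\alpha}w_\alpha(r)^2 .$$

The lemma follows because $\Gamma(1+)=0$.

### 3.2 Proofs of Theorems 1 and 3

A nonincreasing function $q\ge0$ is a mixture of indicators of intervals $(0,r)$ with $r\le\infty$. Hence, for functions $a,b\ge0$,

$$\int_0^ra\le\int_0^rb\ \text{ for all }r\quad\Longrightarrow\quad\int aq\le\int bq. \tag{3.1}$$

Put $B(\lambda)=\int(1-\lambda)^2p+\|\lambda\|^2/n$. For real $\kappa$, (2.1) is at most $B(\kappa(h\,\cdot))$. We need three lemmas.

**Lemma 3.1.** *Let $\kappa$ satisfy (2.5) and $\|\kappa\|^2\le C$. Let $t^\alpha p(t)$ be nonincreasing on $[t_0,\infty)$. If $\lambda$ is real, $\lambda=1$ on $[0,t_0]$ and $T=\|\lambda\|^2\in(0,\infty)$, then $B(\kappa(\cdot/T))\le CB(\lambda)$. In particular, for $f\in\mathcal F_\alpha$,*

$$\inf_TB(\kappa(\cdot/T))\le C\{\pi M_n^*(f)+(t_0+P)/n\}. \tag{3.2}$$

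**Proof.** Since $\lambda(T\cdot)$ has norm one, (2.5) and the definition of $\Gamma$ give

$$\int_0^r\{1-\kappa(t/T)\}^2t^{-\alpha}dt\le C\int_0^r\{1-\lambda(t)\}^2t^{-\alpha}dt\quad\text{for all }r .$$

Both integrands vanish on $[0,t_0]$, because $T\ge t_0$. Apply (3.1) with $q=t^\alpha p$, continued as a constant on $[0,t_0]$. This compares the bias terms. For the variance terms, $\|\kappa(\cdot/T)\|^2\le CT=C\|\lambda\|^2$. To obtain (3.2), take $\lambda=\lambda_n$ on $(t_0,\infty)$. ∎

A *profile* is a nonzero step function $G\ge0$ on $(0,\infty)$ that has finitely many jumps and vanishes on $[1,\infty)$. Put $\nu(u)=G(u)u^{-\alpha}$ and

$$R(\kappa,G)=\inf_{0<s\le\infty}\int\{|1-\kappa(su)|^2\nu(u)+|\kappa(su)|^2\}\,du,\qquad R^*(G)=\int\frac\nu{1+\nu}. \tag{3.3}$$

**Lemma 3.2.** *Given countably many profiles, there is a bounded density $f$ with the following property. For each of the profiles $G$ there are sequences $n_j,t_j\to\infty$ such that*

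$$\limsup_j\frac{\pi n_j}{t_j}M_{n_j}^*(f)\le R^*(G),\qquad\liminf_j\frac{\pi n_j}{t_j}M_{n_j}(K,f)\ge R(\kappa,G)$$

*for every kernel $K$. If all the profiles are nonincreasing, then $f\in\mathcal F_\alpha$.*

**Proof.** List the profiles as $G_2,G_3,\dots$, each occurring infinitely often. Choose a smooth $\chi_j$ with $0\le\chi_j\le\sqrt{G_j}$, with equality except within $1/j$ of a jump of $G_j$. Take it nonincreasing if $G_j$ is. Let $\eta\ge0$ be smooth and even, zero near 0, and equal to $|t|^{-\alpha/2}$ for $|t|\ge1$. Put $t_j=j!$ and

$$\psi_j(t)=t_j^{\alpha/2}\eta(t)\chi_j(|t|/t_j),\qquad\phi(t)=(1-|t|)_+^2+\sum_{j\ge2}n_j^{-1/2}\psi_j(t).$$

The first term of $\phi$ is the transform of the density $f_\circ(x)=2(x-\sin x)/(\pi x^3)$, which exceeds a positive multiple of $(1+x^2)^{-1}$. The inverse transform $\check\psi_j$ is a real Schwartz function with integral zero. Starting from $n_1=1$, choose increasing integers $n_j$ so large that

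$$n_j^{-1/2}|\check\psi_j|\le2^{-j}f_\circ,\qquad n_j^{-1/2}\|\psi_j\|\le2^{-j}n_{j-1}^{-1/2}.$$

Then $\phi$ is the characteristic function of a bounded density $f$. If the profiles are nonincreasing, $t^{\alpha/2}\phi(t)$ is positive and nonincreasing for $t\ge1$, so $f\in\mathcal F_\alpha$.

Fix $G$ and keep only the $j$ with $G_j=G$. For $u\ge1/j$,

$$g_j(u)\equiv\sqrt{n_j}\,\phi(t_ju)=u^{-\alpha/2}\chi_j(u)+e_j(u),\qquad e_j\ge0,\quad\|e_j\|\to0 .$$

Thus $g_j\to\sqrt\nu$ in $L^2(\delta,\infty)$ for every $\delta>0$. By (2.2),

$$\pi n_jM_{n_j}^*(f)/t_j\le\int g_j^2/(1+g_j^2)\to R^*(G).$$

Let $A_\delta$ be the set of points of $[\delta,1/\delta]$ at distance at least $\delta$ from the jumps of $G$. Let $R_\delta(s)$ be the first integral in (3.3), restricted to $A_\delta$. On this set $g_j^2\ge\nu$ for large $j$, and $p(t_ju)\to0$ uniformly. Therefore, uniformly in $h$,

$$\pi n_j\,\mathrm{MISE}(K,h)/t_j\ge\{1-o(1)\}R_\delta(ht_j).$$

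Each $R_\delta$ is continuous on the compact set $[0,\infty]$, because dilation is continuous in $L^2$ and $\kappa$ is continuous at 0. The functions $R_\delta$ increase as $\delta\downarrow0$, and $R_\delta(0)\to\infty$. By compactness,

$$\min_sR_\delta(s)\uparrow R(\kappa,G), \tag{3.4}$$

which completes the proof. ∎

Denote the right side of (2.8) by $D(\kappa)$, for any $\kappa\in L^2$. It is the supremum of $R(\kappa,G)/R^*(G)$ over $G=\mu1_{(0,1)}$, and it is invariant under dilation of $\kappa$. Rational $\mu$ suffice, since the numerator is nondecreasing in $\mu$ and the denominator is continuous. Let $f^\dagger$ be the density that Lemma 3.2 gives for these profiles. Then every kernel satisfies

$$\rho_\alpha(K)\ge\limsup M_n(K,f^\dagger)/M_n^*(f^\dagger)\ge D(\kappa). \tag{3.5}$$

**Lemma 3.3.** *Let $\kappa:(0,\infty)\to[0,1]$ be nonincreasing, with $\|\kappa\|^2=C$ and $D(\kappa)\le C$. Then (2.5) holds.*

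**Proof.** The function $(1-\kappa)^2$ agrees almost everywhere with a distribution function $F$ on $[0,\infty)$. For $x\ge0$,

$$y(x)\equiv\int_0^1\{1-\kappa(u/x)\}^2u^{-\alpha}du=\int_{[0,\infty)}\int_{\min(ax,1)}^1u^{-\alpha}du\,dF(a).$$

The inner integral is convex and nonincreasing in $x$. Hence $y$ is convex, nonincreasing and lower semicontinuous, and its epigraph $S$ is a closed convex subset of the nonnegative quadrant.

Fix $r$ and put $\beta=r^{\alpha-1}\Gamma(r)$. By rescaling the minimizer in Lemma 2.1, we get a $\lambda$ with $\int_0^1\lambda^2\le1/r$ and $\int_0^1(1-\lambda)^2u^{-\alpha}du=\beta$. The denominator in (2.8) is the minimum of $\int_0^1\{\lambda^2+\mu(1-\lambda)^2u^{-\alpha}\}du$, so it is at most $1/r+\mu\beta$. Thus

$$\inf_{x\ge0}\{Cx+\mu y(x)\}\le C/r+\mu C\beta\quad\text{for all }\mu>0. \tag{3.6}$$

Suppose that $(1/r,C\beta)\notin S$. Then a linear form with nonnegative coefficients is strictly smaller at this point than its infimum on $S$. Since $S$ lies in the quadrant, this remains true when both coefficients are slightly increased, which contradicts (3.6). Therefore $y(1/r)\le C\beta$, and this is (2.5). ∎

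**Proof of Theorem 3.** If $\rho_\alpha(K)\le C$, then $D(\kappa)\le C$ by (3.5). If $D(\kappa)\le C$, the rescaled transform satisfies (2.5) by Lemma 3.3. If it satisfies (2.5), then $\rho_\alpha(K)\le C$ by (3.2), because $nM_n^*(f)\to\infty$. The three statements are therefore equivalent. ∎

**Proof of Theorem 1.** Given $\kappa\in L^2$, first project its values onto $[0,1]$. As in Cline (1988), this increases neither $|\kappa|$ nor $|1-\kappa|$. Then take the nonincreasing rearrangement, and call the result $\kappa^\downarrow$. We have $\|\kappa^\downarrow\|\le\|\kappa\|$ and $\int_0^r(1-\kappa^\downarrow)^2\le\int_0^r|1-\kappa|^2$ for all $r$. By (3.1), this operation preserves (2.5), and $D(\kappa^\downarrow)\le D(\kappa)$.

For $C>1$, the functions satisfying (2.5) form a closed convex subset of $L^2$, which contains $(1-\sqrt C\,w_\alpha)_+$. So the minimizer exists and is unique. By uniqueness it equals its own rearrangement, and it defines a monotone kernel.

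The constraint is jointly convex in $(\kappa,C)$. Hence $V$ is convex, nonincreasing and continuous on $(1,\infty)$. Also $V(2)>1$. Otherwise the minimizer would be $1_{[0,1]}$, which violates (2.5) for $r$ slightly above 1 because $w_\alpha(1+)=0$. It follows that $V(C)=C$ has a unique root $C_\alpha>1$. Part (a) is now (3.2).

Suppose that a kernel has $D(\kappa)\le C$ with $1<C<C_\alpha$. Rescale $\kappa^\downarrow$ to have squared norm $C$. Lemma 3.3 gives $V(C)\le C$, whereas $V(C)\ge V(C_\alpha)>C$. Thus

$$D(\kappa)\ge C_\alpha\quad\text{for every kernel}, \tag{3.7}$$

and (b) follows from (3.5).

Finally, let $K$ be monotone with $\rho_\alpha(K)=C_\alpha$. By Theorem 3, its rescaled transform satisfies (2.5) with $C=C_\alpha$ and has squared norm $V(C_\alpha)$. So it is $\kappa_\alpha$. ∎

### 3.3 Proof of Theorem 2

Put $\kappa_*=(1-cw_\alpha)_+$. For $0<v<1$, the set where $\kappa_*>1-v$ is $[0,r_\alpha(v/c))$. This gives the second formula in (2.7), and shows that the left side of (2.6) is $\|\kappa_*\|^2$. That side is continuous, decreasing in $c$ and larger than 1, so the root exists and is unique. Since $\kappa_*$ satisfies (2.5) with $C=c^2$, we get $V(c^2)\le c^2$, and hence $C_\alpha\le c^2$.

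Let $\alpha\le50$. We first bound $c$ from below. Use $z$ and $I$ as in section 3.1. By the concavity of $y\mapsto1-(1+zy)^{-2}$,

$$r_\alpha(w)-1\ge1-I(z)\ge\frac{1-(1+z)^{-2}}{\alpha+1}=\frac{2w^2-w^4}{\alpha+1}.$$

Substituting this into (2.6) gives $c^2(c^2-1)\ge4/\{15(\alpha+1)\}\ge4/765$. Therefore $c\ge1.0025$.

Put $b=r_\alpha(1/c)$ and $\gamma=\kappa_*/(1-\kappa_*)$ on $(1,b)$. We claim that $t^\alpha\gamma(t)$ is nonincreasing. Integration by parts gives $\alpha zI'=(1+z)^{-2}-I$. With $t=1/I(z)$, and since $I\le1$,

$$z\frac d{dz}\log(t^\alpha\gamma)=1-\frac{(1-w^2)^2}I-\frac{1-w^2}{2(1-cw)}\le\frac{(1-w)^2Q(w)-2(c-1)w^3(2-w^2)}{2(1-cw)},$$

where $Q(w)=2w^3+2w^2-2w-1$. The polynomial $Q$ is convex on $[0,1]$ and negative at 0 and at 0.85, and $Q(1)=1$. So the last numerator is negative for $w\le0.85$. For $w\ge0.85$ we have $Q(w)\le(w-0.85)/0.15$, and hence

$$(1-w)^2Q(w)\le\tfrac1{300}<1.5(c-1)\le2(c-1)w^3(2-w^2).$$

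This proves the claim.

Now let $\kappa$ satisfy (2.5) with $C=c^2$. By the claim and (3.1), applied on $(1,b)$,

$$\int_1^b\gamma(1-\kappa)^2\le\int_1^b\gamma\,c^2w_\alpha^2=\int_1^b\gamma(1-\kappa_*)^2<\infty .$$

At each point of $(1,b)$, the value $\kappa_*$ minimizes $x^2+\gamma(1-x)^2$. Therefore $\int_1^b\kappa^2\ge\int_1^b\kappa_*^2$. Both functions equal 1 on $[0,1]$, and $\kappa_*=0$ beyond $b$. Thus $V(c^2)=\|\kappa_*\|^2=c^2$. ∎

### 3.4 Proof of Theorem 4

Let $Z(u)=n^{-1}\sum_j\xi_j(u)$, where $\xi_j(u)=e^{iuX_j}-\phi(u)$.

**Lemma 3.4.** *For $t>0$ and any $g\in L^2$ supported in $[0,t]$,*

$$E\Big(n\int_0^t|Z|^2-t\Big)^2\le42Pt,\qquad nE\Big|\int gZ\Big|^2\le2\sqrt{Pt}\,\|g\|^2 .$$

**Proof.** Write $n\int_0^t|Z|^2=n^{-1}\sum_{j,k}H_{jk}$, where $H_{jk}=\int_0^t\xi_j\bar\xi_k$. On the diagonal, $|H_{jj}-t|\le3\int_0^t|\phi|\le3\sqrt{Pt}$. The variables $\operatorname{Re}H_{jk}$, $j<k$, are centered and uncorrelated, and

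$$E|H_{12}|^2=\int_0^t\!\!\int_0^t|\phi(u-v)-\phi(u)\bar\phi(v)|^2du\,dv\le6Pt .$$

So the off-diagonal part has second moment at most $12Pt$, and the first bound follows. The second quantity is at most

$$\iint|g(u)g(v)\phi(u-v)|\,du\,dv\le\|g\|^2\int_{-t}^t|\phi|\le2\sqrt{Pt}\,\|g\|^2. \qquad∎$$

**Proof of (a).** Write $T=1/h$, $k_T=\kappa_\alpha(\cdot/T)$ and $B_T=B(k_T)$. Let $T_0$ minimize $B_T$ over the grid $T=j^3$. The bias term is nonincreasing in $T$, the grid spacing is $o(T)$, and $n\inf_TB_T\to\infty$. With (3.2), this gives

$$B_{T_0}\le\{1+o(1)\}\inf_{T>0}B_T\le\{C_\alpha+o(1)\}\pi M_n^*(f). \tag{3.8}$$

Put $U=|Z|^2-1/n$ and $W=\operatorname{Re}(Z\bar\phi)$. By Parseval's identity,

$$\pi\,\mathrm{ISE}=B_T+\int k_T^2U-2\int k_T(1-k_T)W,$$

$$\pi(\mathrm{CV}-\mathrm{ISE})=-2\int k_TU-2\int(k_T-k_{T_0})W+Y,$$

where $Y$ does not depend on $T$.

The functions $k_T$ and $k_T^2$ are averages of indicators of intervals $[0,t]$ with $t\le bT$, where $b$ is as in section 3.3. The functions $k_T(1-k_T)\bar\phi$ and $(k_T-k_{T_0})\bar\phi$ have squared norm at most $4B_T$. They are supported in $[0,bnB_T]$, since $\max(T,T_0)\le nB_T$. By Lemma 3.4, each of the four random integrals, divided by $B_T$, has second moment $O((nB_T)^{-1/2})$. The sum of these bounds over the grid is of order

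$$\sum_j\max(j^3,nB_{T_0})^{-1/2}\to0 .$$

Hence $\pi\,\mathrm{ISE}/B_T\to1$ and $(\pi\,\mathrm{CV}-Y)/B_T\to1$ in probability, uniformly on the grid. So $\pi\,\mathrm{ISE}(\hat h)\le\{1+o_P(1)\}B_{T_0}$, and (3.8) applies.

**Proof of (b).** By (3.7), there is a rational $\mu$ such that $G=\mu1_{(0,1)}$ satisfies $R(\kappa,G)>(C_\alpha-\varepsilon)R^*(G)$. Use the notation of Lemma 3.2 with $n=n_j$, and put $\zeta_j(u)=\sqrt{n_j}Z(t_ju)$ and $s=ht_j$. Then

$$\frac{\pi n_j}{t_j}\mathrm{ISE}(h)\ge\int_{A_\delta}|\kappa(su)\zeta_j(u)-\{1-\kappa(su)\}g_j(u)|^2du. \tag{3.9}$$

By Lemma 3.4, $\int_0^v|\zeta_j|^2\to v$ in probability for each $v$, and $\int g\zeta_j\to0$ in probability for each compactly supported $g\in L^2$. So for each $s\in[0,\infty]$, the right side of (3.9) tends in probability to $R_\delta(s)$.

As $K$ is integrable, the functions $\kappa(s\,\cdot)$, $0\le s\le\infty$, form a compact subset of $C(A_\delta)$. The norms of $\zeta_j$ and $g_j$ on $A_\delta$ are bounded in probability. The convergence is therefore uniform in $s$. Now take $\delta$ small and use (3.4) and the first bound of Lemma 3.2. ∎

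### 3.5 Proof of Theorem 5

We use the identity

$$|1-\kappa|^2\nu+|\kappa|^2=\lambda+\frac{|\kappa-\lambda|^2}{1-\lambda},\qquad\lambda=\frac\nu{1+\nu}. \tag{3.10}$$

*Lower bound.* Let $N$ be the least integer with $2^{N/8}>m$. By the Varshamov–Gilbert bound (Tsybakov (2009), Lemma 2.9), there are more than $m$ points $\omega\in\{0,1\}^N$ at mutual Hamming distance at least $N/8$. Divide $(1/2,1)$ into $N$ equal intervals. Let the profile $G_\omega$ equal 2 on $(0,1/2]$ and $2-(i-\omega_i)/N$ on the $i$th interval. These profiles are nonincreasing. The corresponding functions $\lambda_\omega$ in (3.10) are nonincreasing, lie in $[1/2,1]$ on $(0,1)$, and vanish beyond 1. For distinct points,

$$\|\lambda_\omega-\lambda_{\omega'}\|\ge2^{-\alpha}/(36N). \tag{3.11}$$

Suppose that a list of $m$ kernels has loss factor below $1+\varepsilon^2$, where $\varepsilon<1/2$. By Lemma 3.2 and (3.10), each $\lambda_\omega$ is within $\varepsilon$ in norm of a dilate of one of the $m$ transforms. Two points must use the same transform. After ordering them suitably,

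$$\|\lambda_{\omega'}-\lambda_\omega(\theta\,\cdot)\|\le2\varepsilon\quad\text{for some }\theta\ge1 .$$

This difference is at least $1/2$ on $(1/\theta,1)$, so $1-1/\theta\le16\varepsilon^2$. The function $\lambda_\omega-\lambda_\omega(\theta\,\cdot)$ takes values in $[0,1]$ and has integral at most $1-1/\theta$. Its norm is therefore at most $4\varepsilon$. Thus $\|\lambda_\omega-\lambda_{\omega'}\|\le6\varepsilon$, and (3.11) gives the lower bound.

*Upper bound.* Let $\varepsilon\le1/2$, and let $A$ denote absolute constants. Consider any nonincreasing $\lambda$ with values in $[0,1]$ and $\int\lambda=1$. Then $g=1-\sqrt{1-\lambda}$ is nonincreasing, and $g\le\lambda\le\min(1,1/t)$.

For any probability measure, the monotone functions with values in $[0,1]$ can be covered by $\exp(A/\delta)$ brackets of $L^2$ size $\delta$ (van der Vaart and Wellner (1996), Theorem 2.7.5). Apply this, after scaling, on $[0,1]$ and on the intervals $[2^{j-1},2^j]$, stopping once $2^j\ge\varepsilon^{-2}$. Use size $2^{-j/4}\varepsilon$ on the $j$th interval, counting $[0,1]$ as $j=0$. There the logarithm of the number of brackets is at most $A2^{-j/4}/\varepsilon$. We obtain a list of at most $\exp(A/\varepsilon)$ functions, one of which satisfies $g\le\bar g\le1$ and $\int(\bar g-g)^2\le A\varepsilon^2$ on the union of these intervals.

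Put $\kappa=1-(1-\bar g)^2$ on this union and $\kappa=0$ beyond it. Then reset $\kappa$ to 1 on $[0,\varepsilon^2]$, so that it defines a kernel. Before the reset, $0\le\kappa-\lambda\le2(1-g)(\bar g-g)$ on the union. Hence

$$\int\frac{(\kappa-\lambda)^2}{1-\lambda}\le A\varepsilon^2,$$

where the reset contributes at most $\varepsilon^2$ and the tail at most $2\varepsilon^2$. Also $\kappa=1$ wherever $\lambda=1$, and there the integrand is read as zero.

For $f\in\mathcal F_\alpha$, let $\ell=1$ on $[0,t_0]$ and $\ell=np/(1+np)$ beyond $t_0$. Put $T=\int\ell$ and apply the construction to $\lambda=\ell(T\cdot)$. By (3.10), $nB(\kappa(\cdot/T))\le T(1+A\varepsilon^2)$. By (2.2), $T\le\pi nM_n^*(f)+t_0+P$. Taking $\varepsilon$ of order $1/\log m$ proves the bound for large $m$. For the remaining $m$, use $C_{\alpha,m}\le C_0$. ∎

### 3.6 Proof of Theorem 6

(a) Apply Lemma 3.2 with $\alpha=0$ to the profiles $G^{(k)}=k^21_{(1-1/k,1)}$, $k\ge2$, for which $R^*(G^{(k)})\le1/k$. Suppose that $R(\kappa,G^{(k)})<A/k$ for some $A$ and all $k$. Then for large $k$ there is a finite $s_k\ge k\|\kappa\|^2/A$ with

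$$\int_{1-1/k}^1|1-\kappa(s_ku)|^2du\le A/k^3 .$$

It follows that $\int_{s_k/2}^\infty|\kappa|^2\ge s_k/(2k)\ge\|\kappa\|^2/(2A)$ for large $k$. This is impossible, since $s_k\to\infty$.

(b) Let $\lambda$ be the transform of a monotone kernel, with the bandwidth absorbed. Choose a random $T$ with $\Pr(T>t)=\min\{1,2\lambda(t)^2\}$ for almost all $t$. Then $\Pr(T\le t)\le2\{1-\lambda(t)\}^2$. Since $\kappa_\alpha=1$ on $[0,1]$,

$$E\,B(\kappa_\alpha(\cdot/T))\le E\Big(\int_T^\infty p+C_\alpha T/n\Big)\le2C_\alpha B(\lambda).$$

Finally, $B(\lambda)$ exceeds the corresponding value of (2.1) by at most $P/n$.

(c) Given $\varepsilon>0$, choose $t_0$ so that on $[t_0,\infty)$ the function $t^\alpha\tilde p$ is nonincreasing and the two tail integrals agree within a factor $1+\varepsilon$. Then $\int qp$ and $\int q\tilde p$ agree within the same factor, for every nondecreasing $q\ge0$ that vanishes on $[0,t_0]$. Reset the transform $\lambda$ in (b) to 1 on $[0,t_0]$, and apply the first statement of Lemma 3.1 with $\tilde p$ in place of $p$. This gives

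$$M_n(K_\alpha,f)\le(1+\varepsilon)^2C_\alpha\{M_n^\downarrow(f)+(t_0+P)/(\pi n)\}.$$

It remains to check that $nM_n^\downarrow(f)\to\infty$. If $\lambda$ is monotone and $\|\lambda\|^2\le A$, then $\lambda\le1/2$ beyond $4A$. Its bias term is therefore at least $\frac14\int_{4A}^\infty p>0$. If instead $\|\lambda\|^2>A$, its variance term is at least $(A-P)/n$. As $A$ is arbitrary, the proof is complete. ∎
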